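# A short proof of convergence of the regularized Jacobi algorithm for convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularized Jacobi algorithm minimizes the sum of a convex function with an $L$-Lipschitz gradient and a block-separable closed convex function by updating all blocks in parallel. Banjac, Margellos and Goulart proved that its iterates converge to a minimizer when the objective is coercive and has power-type growth, and the regularization weight exceeds a threshold that depends on the number of blocks. We give a short, self-contained proof of their theorem. It evaluates one inequality at three points of a line segment, and uses neither the Kurdyka-Łojasiewicz inequality nor a relative error condition. Under the same assumptions on the objective, the proof applies to every weight larger than $L/4$, and it gives a linear rate when the growth is quadratic.**

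***Index Terms*—Decentralized optimization, Jacobi algorithm, growth conditions, convergence of iterates.**

## I. Introduction

We study problems in which $m$ agents jointly minimize a smooth convex cost, while each agent also has a private convex cost or constraint. In the Jacobi algorithm all agents optimize their own variables simultaneously, with the other variables held fixed. Since this iteration need not converge, Cohen [2] added a quadratic penalty on the length of each agent's step.

Deori, Margellos and Prandini [3] gave an explicit penalty weight, of order $\sqrt m\,L$, for which all limit points are optimal when the constraint sets are compact. They also proved convergence of the whole sequence for quadratic costs. Banjac, Margellos and Goulart [1, Thm. 1] proved convergence of the whole sequence for coercive objectives with power-type growth.

The proof in [1] takes a sufficient decrease condition and convergence in value from [3], and then establishes a relative error bound on a subgradient of the objective. It converts the growth condition into a Kurdyka-Łojasiewicz (KL) inequality, and concludes with the abstract convergence theorem of [4, Thm. 14], which builds on [5]. The shortest treatment of this last step known to us is that of Lewis and Tian [6, Thms. 3.2 and 5.4]. It still takes sufficient decrease, relative error and the KL inequality as inputs, and it works through a recursion that couples two consecutive step lengths.

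In this paper we replace that whole chain by a single inequality, which compares the new iterate with an arbitrary point. We choose this point on the segment from the current iterate to the nearest minimizer. The two endpoints give convergence in value. An intermediate point bounds the step length by a telescoping difference, so the iterates form a Cauchy sequence.

Several ingredients have precedents. Obtaining descent from monotonicity and the descent lemma is standard in the auxiliary problem and cost approximation frameworks [7], [8], and we claim no novelty for the descent estimate or for its threshold $L/4$. Our comparison inequality is a perturbed form of the usual one for proximal gradient steps [9, Lemma 2.3]. Comparing with points on a segment to a minimizer is a familiar device in rate analysis [10]. It was recently used in [11], which obtains convergence of iterates under power growth for a method with prescribed step radii. The closest idea is that of Bolte, Daniilidis, Ley and Mazet [12, Sec. 3.4], who analyze the exact proximal algorithm through distances between sublevel sets. Our contribution is to observe that a Jacobi step is, up to a constant factor, a shortest step to the sublevel set it reaches, and to derive the theorem of [1] directly from this fact.

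Section II states the problem and the main result, which is proved in Section III. Section IV derives a linear rate under quadratic growth, and Section V concludes. The Appendix discusses the hypotheses and is not needed for the proof.

### Notation

We use the Euclidean inner product and norm. For $x=(x^1,\dots,x^m)$ with $x^i\in\mathbb R^{n_i}$, the vector $x^{-i}$ collects all blocks other than $x^i$. The effective domain and the subdifferential of a convex function $g$ are $\operatorname{dom}g$ and $\partial g$. The distance from $x$ to a set $S$ is $\operatorname{dist}(x,S)$.

## II. Problem description and main result

### A. Regularized Jacobi algorithm

Let $n=n_1+\dots+n_m$, $f:\mathbb R^n\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R\cup\{\infty\}$. The problem is

$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+g(x),\qquad g(x):=\sum_{i=1}^m g_i(x^i).\tag{$\mathcal P$}$$

We write $f_i(\,\cdot\,;x^{-i})$ for $f$ viewed as a function of its $i$-th block, with the other blocks fixed at $x^{-i}$.

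**Algorithm 1** (Regularized Jacobi algorithm). Choose $c>0$ and $x_0\in\operatorname{dom}g$. For $k=0,1,\dots$, compute in parallel for $i=1,\dots,m$

$$x_{k+1}^i=\operatorname*{argmin}_{z^i}\big\{f_i(z^i;x_k^{-i})+g_i(z^i)+c\|z^i-x_k^i\|^2\big\}.$$

### B. Statement of the main result

Let $h^\star:=\inf h$ and $S:=\operatorname{argmin}h$. Our assumptions are exactly those of [1].

*Assumption 1:*

a) $f$ is convex and differentiable.

b) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\operatorname{dom}g$.

c) Each $g_i$ is proper, convex and lower semicontinuous.

d) $h$ is coercive, i.e., $h(x)\to\infty$ as $\|x\|\to\infty$.

e) There exist $r>0$, $\gamma>0$ and $p\ge1$ such that

$$h(x)-h^\star\ge\gamma\operatorname{dist}(x,S)^p\quad\text{whenever}\quad h^\star<h(x)<h^\star+r.\tag{1}$$

Under this assumption $S$ is nonempty, closed and convex. Each subproblem in Algorithm 1 is strongly convex and has a unique solution, so the iterates are well defined and lie in $\operatorname{dom}g$. We set

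$$a:=2c-\frac L2,\qquad b:=2c+L.$$

*Theorem 1:* Let Assumption 1 hold and let $c>L/4$. Then the iterates of Algorithm 1 converge to some $x^\star\in S$. Moreover, for every $k$ with $h(x_k)<h^\star+r$,

$$\|x_k-x^\star\|\le\frac{pb}{a}\left(\frac{h(x_k)-h^\star}{\gamma}\right)^{1/p}.\tag{2}$$

The main theorem of [1] is the following consequence.

*Corollary 1 ([1, Thm. 1]):* Let Assumption 1 hold and let

$$c>\frac{m-1}{2m-1}\sqrt{m-1}\,L.\tag{3}$$

Then the iterates of Algorithm 1 converge to a minimizer of $\mathcal P$.

## III. Proof of the main result

We use two textbook facts. First, if $\phi$ is convex and differentiable, $\psi$ is proper and convex, and $y$ minimizes $\phi+\psi$, then $-\nabla\phi(y)\in\partial\psi(y)$. Second, Assumption 1b) gives the descent lemma on the convex set $\operatorname{dom}g$:

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad x,y\in\operatorname{dom}g.$$

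Throughout, $s_k:=\|x_{k+1}-x_k\|$ denotes the step length.

*Lemma 1:* Under Assumption 1a)–c), for all $k$ and all $z\in\operatorname{dom}g$,

$$h(x_{k+1})+a s_k^2\le h(z)+b s_k\|z-x_k\|.\tag{4}$$

*Proof:* Write $x=x_k$, $y=x_{k+1}$ and $d=y-x$, and define $u\in\mathbb R^n$ blockwise by

$$u^i:=\nabla f_i(y^i;x^{-i})-\nabla f_i(x^i;x^{-i})+2c\,d^i.$$

The two gradients are taken at points of the product set $\operatorname{dom}g$ that differ only by $d^i$ in block $i$. Monotonicity and Lipschitz continuity of $\nabla f$ therefore give $\langle u^i,d^i\rangle\ge2c\|d^i\|^2$ and $\|u^i\|\le b\|d^i\|$. Hence

$$\langle u,d\rangle\ge2c\|d\|^2,\qquad\|u\|\le b\|d\|.\tag{5}$$

The optimality conditions of the $m$ subproblems say that $-\nabla f(x)-u\in\partial g(y)$, so

$$g(y)\le g(z)+\langle\nabla f(x)+u,\,z-y\rangle.$$

The descent lemma and the convexity bound $f(x)\le f(z)+\langle\nabla f(x),x-z\rangle$ give

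$$f(y)\le f(z)+\langle\nabla f(x),\,y-z\rangle+\tfrac L2\|d\|^2.$$

Adding the last two displays and using $z-y=(z-x)-d$, we obtain

$$h(y)\le h(z)+\langle u,z-x\rangle-\langle u,d\rangle+\tfrac L2\|d\|^2.$$

Now (4) follows from (5). ∎

*Proof of Theorem 1:* Note that $a>0$. Let $e_k:=h(x_k)-h^\star$ and $D_k:=\operatorname{dist}(x_k,S)$, and let $\bar x_k$ be the point of $S$ nearest to $x_k$. Take $z=(1-t)x_k+t\bar x_k$ in (4). By convexity of $h$,

$$e_{k+1}+as_k^2\le(1-t)\,e_k+t\,b s_kD_k\qquad\text{for all }t\in[0,1].\tag{6}$$

We use three values of $t$.

The choice $t=0$ gives $as_k^2\le e_k-e_{k+1}$. Thus $e_k$ is nonincreasing and $s_k\to0$. By coercivity the iterates are bounded, and hence so is $D_k$.

The choice $t=1$ gives $e_{k+1}\le bs_kD_k$. Thus $e_k\to0$, and in particular $e_k<r$ for all large $k$.

When $0<e_k<r$, the choice $t=1-e_{k+1}/e_k$ cancels the objective values in (6) and leaves $as_k^2\le t\,bs_kD_k$. Hence

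$$s_k\le\frac ba\,D_k\left(1-\frac{e_{k+1}}{e_k}\right).\tag{7}$$

By (1) we have $D_k\le(e_k/\gamma)^{1/p}$, and Bernoulli's inequality gives $1-\theta\le p(1-\theta^{1/p})$ for $\theta\in[0,1]$. Therefore

$$s_k\le\frac{pb}{a\gamma^{1/p}}\left(e_k^{1/p}-e_{k+1}^{1/p}\right).\tag{8}$$

This also holds when $e_k=0$, since then $s_k=e_{k+1}=0$ by the case $t=0$.

The right-hand side of (8) telescopes. Hence $\sum_k s_k<\infty$, and the iterates converge to a point $x^\star$ that satisfies (2). Since $h$ is lower semicontinuous and $e_k\to0$, we have $x^\star\in S$. ∎

*Proof of Corollary 1:* If $m\ge2$, the coefficient of $L$ in (3) is at least $1/3$, so $c>L/4$ and Theorem 1 applies. If $m=1$, the algorithm depends on $f$ and $g$ only through their sum. We may then replace $(f,g)$ by $(0,h)$ and apply Theorem 1 with $L=0$. ∎

The reason the argument works can be read off from (4). Any $z$ with $h(z)\le h(x_{k+1})$ satisfies $s_k\le(b/a)\|z-x_k\|$, so the step is at most $b/a$ times the distance from $x_k$ to the next sublevel set. The third choice of $t$ exhibits one point of that set.

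## IV. Convergence rate analysis

The same inequalities give the linear rate of [1, Thm. 3].

*Theorem 2:* Let Assumption 1 hold with $p=2$, let $c>L/4$, and suppose that $h(x_0)<h^\star+r$. Put $q:=(1+\gamma ab^{-2})^{-1}$. Then, for all $k\ge0$,

$$h(x_k)-h^\star\le q^k\big(h(x_0)-h^\star\big),\qquad\|x_k-x^\star\|\le\frac{2b}{a}\sqrt{\frac{h(x_0)-h^\star}{\gamma}}\;q^{k/2}.$$

*Proof:* If $e_k>0$, then (6) with $t=1$, followed by (7) and (1), gives

$$e_{k+1}\le bs_kD_k\le\frac{b^2}{a}\,\frac{D_k^2}{e_k}\,(e_k-e_{k+1})\le\frac{b^2}{\gamma a}\,(e_k-e_{k+1}).$$

Thus $e_{k+1}\le qe_k$, which is also true when $e_k=0$. This proves the first bound, and the second follows from (2). ∎

The contraction factor in [1] has the same form, with $a$ and $b$ replaced by

$$a'=\frac{(2m-1)c-(m-1)^{3/2}L}{m},\qquad b'=2c+\sqrt{m-1}\,L.$$

For $m\ge2$ we have $a\ge a'$ and $b\le b'$. The same holds for $m=1$ after the reduction to $L=0$ used in Corollary 1. Hence, whenever (3) holds, $q$ is no larger than the factor in [1].

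## V. Conclusion

Under the assumptions of [1], convergence of the regularized Jacobi iterates follows from the single inequality (6), evaluated at three values of its parameter. The argument covers every weight $c>L/4$, whatever the number of agents, and gives a linear rate under quadratic growth. The growth condition is still used in (8), and we make no claim about convergence of the iterates without it.

## Appendix

We record two facts about the hypotheses of Theorem 1.

*Proposition 1:* Theorems 1 and 2 remain valid if Assumption 1d) is replaced by $S\neq\emptyset$.

*Proof:* Apart from ensuring $S\ne\emptyset$, coercivity was used only to bound $D_k$. We bound it instead by the extrapolation argument of [4, Sec. 2.4]. Fix $\tau\in(0,1]$ with $\tau e_0<r$, and let $w=\bar x_k+\tau(x_k-\bar x_k)$. Then $\operatorname{dist}(w,S)=\tau D_k$, and convexity gives $h(w)-h^\star\le\tau e_k\le\tau e_0<r$. By (1), $D_k\le\tau^{-1}(r/\gamma)^{1/p}$ for all $k$. ∎

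The next result shows that $1/4$ cannot be replaced by a smaller constant that is valid for all $m$.

*Proposition 2:* Let $0<c<L/4$. For all sufficiently large $m$, there are a problem satisfying Assumption 1 and an initial point for which Algorithm 1 does not converge.

*Proof:* Take any $m$ with $4c\le(1-2/m)L$. Let $n_i=1$, let each $g_i$ be the indicator function of $[-1,1]$, and let

$$f(x)=\frac{L}{2m}\,\sigma(x)^2,\qquad\sigma(x):=\sum_{i=1}^m x^i.$$

Assumptions 1a)–d) clearly hold, and $S$ consists of the points of $[-1,1]^m$ with $\sigma(x)=0$. From any $x\in[-1,1]^m$ we can reach $S$ by moving all coordinates in the same direction by a total amount $|\sigma(x)|$. Hence $\operatorname{dist}(x,S)\le|\sigma(x)|$, and (1) holds with $p=2$ and $\gamma=L/(2m)$.

At $x_0=(1,\dots,1)$, each agent minimizes the convex function

$$z\mapsto\frac{L}{2m}(z+m-1)^2+c(z-1)^2$$

over $[-1,1]$. Its derivative at $z=-1$ equals $(1-2/m)L-4c\ge0$, so $x_1=-x_0$. By symmetry, $x_k=(-1)^kx_0$ for all $k$. ∎
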